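# Inter-Channel Noise in Superposed Attention: A Short Proof by Orthogonality and Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

MIMOFormer, introduced by Menet et al., computes attention for $NM$ inputs in superposition. Its main theorem gives four tail bounds on the interference between channels, originally derived through three separate arguments. We prove all four, with the same hypotheses and constants, by applying Markov's inequality twice to one random variable. Orthogonality gives the three polynomial bounds, two of which turn out to be consequences of the third. Writing the noise as an average gives the exponential bound, with its sum of $NM-1$ terms replaced by the largest one. The proof needs neither Khintchine's inequality, nor Hoeffding's inequality for bounded variables, nor a union bound over channels. With a different grouping, the same average improves the factor $(NM-1)^2$ in the exponent to $(NM-1)\min(N,M)$, which is optimal up to a factor of four.

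## 1 Introduction

Vector-symbolic architectures keep several items in one vector by binding each to a random key and adding the results. Menet et al. [1] use this principle to pass many inputs through a neural network at once. Their attention mechanism, FAVOR+S, takes the inner product of a superposition of attention keys with a superposition of queries. One term of this product is the intended signal, and all others are noise.

The main theorem of [1] (*FAVOR+S Inter-Channel Noise*, Appendix D there) bounds this noise in four ways. Two bounds are proved with the triangle, Markov, and Khintchine inequalities. The third uses Chebyshev's inequality and a case analysis of fourfold products. The fourth uses a union bound and Hoeffding's inequality, which is proved in a further appendix.

Our contributions are as follows:

(1) We give a short, self-contained proof of all four bounds (Section 3). It removes the first of the three original arguments, reduces the second to one observation about the channel grid, and replaces the third by a single line of convexity.

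(2) We show that this line also gives the optimal dependence on the grid size (Section 3.2 and Appendix A). The resulting bound contains the dictionary cleanup bound of [1] as a special case. The proof in (1) does not depend on this extension.

## 2 Attention in Superposition

**Channels.** The channels form an $M\times N$ grid. Channel $(m,n)$ has a binding key $a^{(m,n)}\in\{-1,1\}^D$. All entries of all binding keys are independent Rademacher variables, i.e., uniform signs. Fixed attention keys and queries in $\mathbb R^D$ are bound by the Hadamard product $\odot$:

$$
k_j^{(m,n)}=\overline k_j^{(m,n)}\odot a^{(m,n)},\qquad q_i^{(m,n)}=\overline q_i^{(m,n)}\odot a^{(m,n)}.
$$

**Signal and noise.** Fix token positions $i,j$, a channel $(u,n)$, and a tolerance $\alpha>0$. FAVOR+S estimates the signal $s=\langle \overline k_j^{(u,n)},\overline q_i^{(u,n)}\rangle$ by superposing the keys of row $u$ and the queries of column $n$. The estimate falls outside $[1-\alpha,1+\alpha]\cdot s$ with probability

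$$
P=\mathbb P\left\{\left|\Big\langle\sum_{w=1}^N k_j^{(u,w)},\ \sum_{t=1}^M q_i^{(t,n)}\Big\rangle-s\right|>\alpha|s|\right\}.
$$

The normalization $1/\sqrt D$ used in [1] cancels from this event. The unwanted terms are indexed by

$$
I=\big(\{1,\dots,M\}\times\{1,\dots,N\}\big)\setminus\{(u,n)\},\qquad K=|I|=NM-1 .
$$

For $e=(t,w)\in I$, set

$$
h_e=\overline k_j^{(u,w)}\odot\overline q_i^{(t,n)},\qquad
\Xi_e=\frac{\alpha^2s^2}{\|h_e\|_2^2}
=\frac{\alpha^2\cos^2\theta\;\|\overline k_j^{(u,n)}\|_2^2\,\|\overline q_i^{(u,n)}\|_2^2}{\|h_e\|_2^2},
\tag{1}
$$

where $\theta$ is the angle between the intended key and query. In [1], $\Xi_e$ is written $\Xi_{(u,w)}^{(t,n)}$. We abbreviate

$$
S=\sum_{e\in I}1/\Xi_e,\qquad \Xi_*=\min_{e\in I}\Xi_e .
$$

**Degenerate cases.** We put $\Xi_e=\infty$ when $h_e=0$. If every $h_e$ vanishes, or if $K=0$, then $P=0$. Otherwise, if $s=0$, some $\Xi_e$ is zero and all upper bounds below are trivial. We therefore assume $s\ne0$ and $0<\Xi_*<\infty$.

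## 3 Bounding the Inter-Channel Noise

Informally, the theorem says the following.

> **Inter-channel distortion.** *The signal survives superposition, up to relative error $\alpha$, except with a probability that is exponentially small in $\Xi_*/(NM-1)^2$.*

For vectors of comparable norm, Menet et al. add that $\Xi_e$ is typically of order $D\alpha^2\cos^2\theta$. Appendix B states and proves the precise version of that remark. The exact tail bounds are as follows.

**Theorem 1 (FAVOR+S Inter-Channel Noise [1]).** *In the setting of Section 2,*

$$
\text{(a)}\quad P\le\sum_{w=1}^N\sqrt{\sum_{t:\,(t,w)\in I}1/\Xi_{(t,w)}}\,,
\qquad\quad
\text{(b)}\quad P\le\sum_{t=1}^M\sqrt{\sum_{w:\,(t,w)\in I}1/\Xi_{(t,w)}}\,,
$$

$$
\text{(c)}\quad P\le\sum_{e\in I}1/\Xi_e\,,
\qquad\quad
\text{(d)}\quad P\le2\sum_{e\in I}\exp\left(-\frac{\Xi_e}{2(NM-1)^2}\right).
$$

*Moreover, (d) remains true when only the largest summand is kept.*

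*Proof.* For $e=(t,w)\in I$ and $1\le p\le D$, let $c_{e,p}=(h_e)_p/(\alpha s)$ and $\epsilon_{e,p}=a_p^{(u,w)}a_p^{(t,n)}$. When the inner product is expanded, the term $(t,w)=(u,n)$ equals $s$. Hence

$$
P=\mathbb P\{|Z|>1\},\qquad Z=\sum_{e\in I}Z_e,\qquad Z_e=\sum_{p}c_{e,p}\,\epsilon_{e,p},\qquad \sum_p c_{e,p}^2=1/\Xi_e .
$$

*Orthogonality.* Row $u$ and column $n$ meet only at $(u,n)$, so the sets $\{(u,w),(t,n)\}$ for $(t,w)\in I$ are distinct two-element sets. A product of two differently indexed $\epsilon_{e,p}$ therefore contains some key entry exactly once, and has mean zero. By Markov's inequality,

$$
P\le\mathbb E[Z^2]=\sum_{e,p}c_{e,p}^2=S. \tag{2}
$$

This is (c). Since $P\le\sqrt P\le\sqrt S$ and $\sqrt{x+y}\le\sqrt x+\sqrt y$, it also gives (a) and (b).

*Averaging.* For independent Rademacher variables $\eta_l$ and real $b_l$, factoring the expectation of $\exp(\pm\sum_l b_l\eta_l)$ gives

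$$
\mathbb E\cosh\Big(\sum_l b_l\eta_l\Big)=\prod_l\cosh b_l\le\exp\Big(\tfrac12\sum_l b_l^2\Big), \tag{3}
$$

where the inequality follows by comparing Taylor series, as $(2r)!\ge2^r r!$. For fixed $e$, the signs $\epsilon_{e,1},\dots,\epsilon_{e,D}$ are independent Rademacher variables, so Eq. (3) applies to every multiple of $Z_e$. Now $Z$ is the average of the $K$ variables $KZ_e$, and $\cosh$ is convex. With $\lambda=\Xi_*/K^2$, Markov's inequality gives

$$
\tfrac12\exp(\lambda)\,P\le\mathbb E\cosh(\lambda Z)\le\frac1K\sum_{e\in I}\mathbb E\cosh(\lambda KZ_e)\le\exp\Big(\frac{\lambda^2K^2}{2\Xi_*}\Big)=\exp(\lambda/2). \tag{4}
$$

Thus $P\le2\exp(-\Xi_*/(2K^2))$, which is the largest summand of (d). $\qquad\blacksquare$

### 3.1 Comparison with the original argument

Table 1 lists what each bound requires.

*Table 1: Ingredients of the two proofs, in addition to Markov's inequality.*

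| Bound | Proof in [1] | Proof above |
|---|---|---|
| (a), (b) | Triangle inequality, joint independence of signs along a row or column, Khintchine's inequality | Square root of (c) |
| (c) | Expansion over six indices, two cancellation cases | A row and a column share one cell |
| (d) | Triangle inequality, splitting the threshold, union bound, Hoeffding's inequality with a separate proof | Eqs. (3) and (4) |

Bound (c) rests on the same second moment in both proofs, and the estimate of $\cosh$ in Eq. (3) is also one step in the usual proof of Hoeffding's inequality. The two structural savings lie elsewhere. First, (a) and (b) need no probabilistic argument of their own, because neither improves on $\min(1,S)$. Second, convexity holds pointwise, so Eq. (4) bounds the whole noise at once, regardless of how the $Z_e$ depend on one another.

### 3.2 Averaging over rows or columns

Eq. (4) averages $K$ variables, one for each unwanted term. All terms that share an attention key can instead be kept together, as can all terms that share a query. This leaves only $\min(N,M)$ variables to average.

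> **Distortion at the optimal rate.** *In the exponential bound, $(NM-1)^2$ can be lowered to $(NM-1)\min(N,M)$. No further gain by more than a factor of four is possible.* Appendix A gives the exact statements and proofs.

On a $4\times4$ grid the factor drops from $225$ to $60$.

## 4 Related Work

Theorem 1 is due to Menet et al. [1], apart from its last sentence. Theirs is the closest earlier proof, and we know of no other proof of the four bounds.

Crosstalk in vector-symbolic architectures has been analyzed through incoherence by Thomas, Dasgupta, and Rosing [2]. Clarkson, Ubaru, and Yang [3] use sketching methods and treat dependent bindings with variants of McDiarmid's inequality. Recently, Zhao et al. [4] gave a second-moment bound for one keyed vector against a superposition, with signed permutations as keys. That bound is an analogue of (c) for a single row.

The tools used here are classical. Eq. (2) is the orthonormality of Walsh functions [5, Chapter 1], which also underlies the variance computation of Alon, Matias, and Szegedy [6]. Eq. (3) is the standard exponential moment estimate for Rademacher sums. The idea of writing a dependent sum as a convex combination of independent sums is Hoeffding's [7, Section 5]. Janson [8] developed it, and the weights in Appendix A follow his method. Ke [9] recently used a related decomposition, by edge colorings, for incomplete U-statistics. Our contribution is to apply these tools to FAVOR+S, to notice that (a) and (b) follow from (c), and to determine the dependence on the grid size.

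## 5 Conclusion

The four interference bounds for FAVOR+S follow from two properties of the noise: its sign products are orthonormal, and it is an average of Rademacher sums. Markov's inequality, applied to $Z^2$ and to $\cosh(\lambda Z)$, turns these properties into the full theorem. Averaging over rows or columns sharpens the exponent to its optimal order.

## References

[1] N. Menet, M. Hersche, G. Karunaratne, L. Benini, A. Sebastian, and A. Rahimi, "MIMONets: Multiple-input-multiple-output neural networks exploiting computation in superposition," *Advances in Neural Information Processing Systems (NeurIPS)*, 2023. arXiv:2312.02829.

[2] A. Thomas, S. Dasgupta, and T. Rosing, "A theoretical perspective on hyperdimensional computing," *Journal of Artificial Intelligence Research*, vol. 72, 2021. arXiv:2010.07426.

[3] K. L. Clarkson, S. Ubaru, and E. Yang, "Capacity analysis of vector symbolic architectures," arXiv:2301.10352, 2023.

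[4] Q. Zhao, N. P. Pandey, Y. Tian, and T. Rosing, "Superposed inference for hyperdimensional computing," arXiv:2609.32320, 2026.

[5] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[6] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," *Journal of Computer and System Sciences*, vol. 58, no. 1, pp. 137–147, 1999.

[7] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.

[8] S. Janson, "Large deviations for sums of partly dependent random variables," *Random Structures & Algorithms*, vol. 24, no. 3, pp. 234–248, 2004.

[9] Z. T. Ke, "Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs," arXiv:2607.17048, 2026.

## Appendix A: Optimal Dependence on the Grid Size

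We keep the notation of Section 3 and write $\mu=\min(N,M)$.

**Theorem 2 (Sharpened Inter-Channel Noise).** *In the setting of Section 2,*

$$
P\le2\exp\Big(-\frac1{2\mu S}\Big)\le2\exp\Big(-\frac{\Xi_*}{2\mu\,(NM-1)}\Big).
$$

*Proof.* Let

$$
Y_w=\sum_{t:\,(t,w)\in I}Z_{(t,w)},\qquad \sigma_w=\Big(\sum_{t:\,(t,w)\in I}1/\Xi_{(t,w)}\Big)^{1/2},\qquad T=\sum_{w=1}^N\sigma_w .
$$

The channels $(t,n)$ that occur in $Y_w$ differ from each other and from $(u,w)$. Conditioning on $a^{(u,w)}$ thus shows that the signs $\epsilon_{(t,w),p}$ in $Y_w$ are independent Rademacher variables, a fact also used in the Khintchine step of [1]. So Eq. (3) applies to every multiple of $Y_w$.

Omit the indices with $\sigma_w=0$, for which $Y_w=0$. Then $Z$ is the average of the variables $TY_w/\sigma_w$ with weights $\sigma_w/T$, and $T^2\le NS$ by the Cauchy–Schwarz inequality. With $\lambda=1/(NS)$,

$$
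\tfrac12\exp(\lambda)\,P\le\mathbb E\cosh(\lambda Z)\le\sum_w\frac{\sigma_w}{T}\,\mathbb E\cosh\Big(\frac{\lambda TY_w}{\sigma_w}\Big)\le\exp\Big(\frac{\lambda^2T^2}2\Big)\le\exp(\lambda/2).
$$

Hence $P\le2\exp(-1/(2NS))$. Grouping by $t$ gives the same bound with $M$ in place of $N$. The second inequality of the theorem follows from $S\le K/\Xi_*$. $\qquad\blacksquare$

For $M=1$, attention keys $x^{(1)},\dots,x^{(N)}$, and query $\Omega$, the first inequality reads

$$
P\le2\exp\left(-\frac{\alpha^2\langle x^{(n)},\Omega\rangle^2}{2\sum_{w\ne n}\|x^{(w)}\odot\Omega\|_2^2}\right).
$$

This is exactly the *Dictionary Cleanup Noise* bound of [1, Appendix A].

**Theorem 3 (Tightness).** *For all $N,M$ with $NM\ge2$, all $\alpha>0$, and all $D=d+1\ge2$, there are keys and queries such that $\Xi_e=K^2d\ln2$ for every $e\in I$ and*

$$
P\ge\exp\Big(-\frac2{\mu S}\Big)=\exp\Big(-\frac{2\,\Xi_*}{\mu\,(NM-1)}\Big).
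$$

*Proof.* Set the first $d$ coordinates of every unbound key and query to $1$. Set the last coordinate to $0$, except for the key and query of channel $(u,n)$. Choose their last coordinates so that $\alpha s=Kd\sqrt{\ln2}$. Then $h_e=(1,\dots,1,0)$ for all $e\in I$, which gives the stated $\Xi_e$ and $1/S=Kd\ln2$.

Row $u$ and column $n$ contain $N+M-1$ channels. With probability $2^{-(N+M-2)d}$, their binding keys all agree in each of the first $d$ coordinates. On this event the noise equals $Kd>\alpha s$. Since $\mu(N+M-2)\le2NM-2\mu\le2K$, we obtain

$$
P\ge2^{-2Kd/\mu}=\exp\big(-2/(\mu S)\big).\qquad\blacksquare
$$

In this example $\Xi_*\to\infty$ as $d\to\infty$. The exponent in Theorem 2 therefore cannot be multiplied by any constant greater than four, even if the prefactor is allowed to depend on $N$, $M$, and $\alpha$.

## Appendix B: Supporting Theorem

The remark in [1] on the typical size of $\Xi_e$ refers to a model with random directions. None of the tail bounds depends on it. We include its justification, which is the argument of [1, Appendix G], so that every part of the original statement is covered.

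Fix $e=(t,w)\in I$, and assume that $\overline k_j^{(u,w)}$ and $\overline q_i^{(t,n)}$ are nonzero, with unit directions $X$ and $Y$. By Eq. (1),

$$
\Xi_e=\frac{\rho\,\alpha^2\cos^2\theta}{\|X\odot Y\|_2^2},\qquad
\rho=\frac{\|\overline k_j^{(u,n)}\|_2^2\,\|\overline q_i^{(u,n)}\|_2^2}{\|\overline k_j^{(u,w)}\|_2^2\,\|\overline q_i^{(t,n)}\|_2^2}.
$$

For keys and queries of comparable norm, $\rho$ is of order one.

**Theorem 4 (Typical Size of $\Xi_e$ [1]).** *Let $X$ and $Y$ be independent, with one of them uniform on the unit sphere. Then $\mathbb E\|X\odot Y\|_2^2=1/D$. For every $\beta>0$, with probability at least $\beta/(1+\beta)$,*

$$
\Xi_e\ge\frac{\rho}{1+\beta}\,D\,\alpha^2\cos^2\theta .
$$

*Proof.* Say $Y$ is uniform. By symmetry $\mathbb E[Y_p^2]=1/D$, so $\mathbb E\|X\odot Y\|_2^2=\sum_p\mathbb E[X_p^2]/D=1/D$. By Markov's inequality, $\|X\odot Y\|_2^2$ exceeds $(1+\beta)/D$ with probability at most $1/(1+\beta)$. $\qquad\blacksquare$

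## Appendix C: Limitations

As in the original theorem, the unbound keys and queries are fixed before the binding keys are drawn. By conditioning, the bounds extend to random keys and queries that are independent of the binding keys. They do not cover dependence introduced by training. Theorem 3 concerns the worst case, and particular inputs may have smaller tails.
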